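Claude

*Autonomous unpublished manuscript*

Statistics

# How many derivatives are needed to estimate the architecture of a multilayer perceptron?

*Combien de dérivées faut-il pour estimer l'architecture d'un perceptron multicouche ?*

**Abstract.** A perceptron with $d$ inputs, one hidden layer and bounded weights is fitted by penalized likelihood to $n$ observations with Gaussian noise. We determine how the penalty needed to find the number of hidden units depends on the smoothness $r$ of the transfer function. Under an identifiability condition satisfied by the usual sigmoids, every diverging penalty of order $o(n)$ is guaranteed to work if and only if $r>m+1$, where $m$ is the number of redundant units allowed. Three derivatives, as assumed in the existing consistency theorem, are therefore too few for two redundant units. The critical penalty over all $m$ is $\frac{d+1}{2r}\log n$ per unit, and a generic sigmoid of class $\mathcal C^r$ attains this constant. The BIC is consistent for every $r>1$.

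**Résumé.** Nous déterminons comment la pénalité nécessaire pour estimer le nombre d'unités cachées d'un perceptron à poids bornés dépend de la régularité $r$ de la fonction de transfert. Sous une condition d'identifiabilité, toute pénalité divergente d'ordre $o(n)$ convient dans tous les cas si et seulement si $r>m+1$, où $m$ est le nombre d'unités redondantes autorisées. La pénalité critique pour $m$ quelconque vaut $\frac{d+1}{2r}\log n$ par unité, et une sigmoïde générique de classe $\mathcal C^r$ atteint cette constante. Le BIC est consistant dès que $r>1$.

## 1. Introduction

We study the likelihood ratio of a multilayer perceptron (MLP) with redundant hidden units when the transfer function has finitely many derivatives. With unbounded weights, this ratio can grow like $\log n$ (Fukumizu [4]). For bounded weights, Rynkiewicz [10] states that any diverging penalty of order $o(n)$ identifies the architecture, provided the transfer function has three bounded derivatives. Neither this number nor the six moments required of the input depends on the size of the network. We ask how many derivatives are really needed, and which penalty must be paid when there are fewer. Both questions are answered in Corollary 3.3. The answer shows that the theorem of [10] is false as stated, although its conclusion about the BIC holds under a nondegeneracy condition.

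Later versions of that theorem restrict the output weights [11, 12], and [11] anticipates that higher-order expansions would be needed without this restriction. Analytic models are covered by Watanabe's theory [14], and minimal penalties for location mixtures were found by Gassiat and van Handel [5]. Mendes [8] treats models admitting a linear representation, and leaves the MLP open. To our knowledge, no earlier work relates the minimal penalty to the smoothness of the transfer function.

We now fix the model. For $x\in\mathbb R^d$ and $u=(b,w)\in\mathbb R^{d+1}$, write $\tilde x=(1,x)$ and $\phi_u(x)=\phi(u^T\tilde x)$. An MLP with $k$ hidden units computes
$$F_\theta=\beta+\sum_{j=1}^k a_j\phi_{u_j},\qquad \theta\in\Theta_k:=\{|\beta|\le A,\ |a_j|\le A,\ u_j\in U\}.$$
Here $U$ is a compact set on which $w\ne0$, and $U\cap(-U)=\emptyset$ in order to remove the sign symmetry. An example is $U=\{\eta\le b\le A,\ \eta\le|w|\le A\}$.

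For a real $r>1$, put $\ell=\lceil r\rceil-1$. We denote by $\mathcal C^r$ the Banach space of functions whose derivatives of orders $0,\dots,\ell$ are bounded, the last being Hölder of exponent $r-\ell$. The transfer functions of [10] belong to $\mathcal C^3$.

An example shows why $r$ must be compared with the number of redundant units. The network
$$3\phi(x+H)-3\phi(x+2H)+\phi(x+3H)$$
differs from the single unit $\phi(x)$ by a third-order finite difference. Both terms of the second-order expansion in [10] vanish for this network, so the remainder is not negligible. With $m$ redundant units one obtains differences of order $m+1$. If $m+1>r$, these remove the smooth part of $\phi$ and leave oscillations that can fit the noise.

The observations are i.i.d., with $Y_i=F_{\theta^0}(X_i)+\xi_i$. The noise $\xi_i$ is Gaussian and independent of $X_i$. Its variance is known, and we rescale it to $1$. The input has a density $q$ that is bounded away from zero on each compact set. The true parameter $\theta^0$ is interior to $\Theta_{k^0}$, with nonzero $a_i^0$ and distinct $u_i^0$, and $1\le k^0\le M$ for a known $M$.

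## 2. Identification of the architecture with $r$ derivatives

Let $l_n$ be the log-likelihood and put
$$\Lambda_n(k):=\max_{\theta\in\Theta_k}l_n(\theta)-l_n(\theta^0).$$
The estimator $\hat k$ maximizes $\Lambda_n(k)-p_n(k)$ over $1\le k\le M$. We use the following hypotheses.

- **H-1:** For distinct $u_1,\dots,u_N\in U$, the functions $1,\phi_{u_1},\dots,\phi_{u_N}$ are linearly independent. The Fisher information of $\Theta_{k^0}$ at $\theta^0$ is invertible.
- **H-2:** $\phi\in\mathcal C^r$ and $E|X|^{2r}<\infty$.
- **H-3:** For distinct $u_1,\dots,u_N\in U$, the constant $1$ and the derivatives
$$\partial_u^\alpha\phi_u\big|_{u=u_j}=\tilde x^\alpha\phi^{(|\alpha|)}(u_j^T\tilde x),\qquad \alpha\in\mathbb N^{d+1},\ j\le N,$$
are linearly independent as distributions on $\mathbb R^d$.
- **H-4:** $p_n$ is increasing, $p_n(k+1)-p_n(k)\to\infty$ and $p_n(k)/n\to0$.

Hypothesis H-3 is a version, at all orders, of the strong identifiability of mixtures [3, 6]. It requires no smoothness and implies H-1. For $\phi$ three times differentiable and $r=3$, H-2, H-3 and H-4 imply all the hypotheses of [10].

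**Theorem 2.1.** *Assume H-2, and let $k=k^0+m$ with $m\ge0$.*

*(i) Under H-3, if $r>m+1$, then $\Lambda_n(k)=O_P(1)$.*

*(ii) Under H-3, for every $r>1$,*
$$\Lambda_n(k)\le\frac{(d+1)\,m}{2r}\log n+O_P\big(\sqrt{\log n}\big).$$

*(iii) Under H-1 alone, the bound in (ii) holds with $d+2$ in place of $d+1$.*

**Proof.** Put $G_\theta=F_\theta-F_{\theta^0}$, and let $\|\cdot\|$ be the norm of $L^2(q)$. We identify a function $g$ with the vector $(g(X_i))_{i\le n}$, and write $|g|_n$ and $\langle\xi,g\rangle$ for the Euclidean norm and scalar product of $\mathbb R^n$. Constants $c,C>0$ may change from line to line. We have
$$l_n(\theta)-l_n(\theta^0)=\langle\xi,G_\theta\rangle-\tfrac12|G_\theta|_n^2.\tag{1}$$

**Lemma 2.2.** *Let $\epsilon_n=n^{-1/2}\log n$. With probability tending to one, every $\theta\in\Theta_k$ with $l_n(\theta)\ge l_n(\theta^0)$ satisfies $\|G_\theta\|\le\epsilon_n$.*

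*Proof.* The $G_\theta$ are uniformly bounded, so
$$E\,e^{(l_n(\theta)-l_n(\theta^0))/2}=\big(E\,e^{-G_\theta(X)^2/8}\big)^n\le e^{-cn\|G_\theta\|^2}.$$
Take an $n^{-2}$-net of $\Theta_k$ of polynomial size. By Markov's inequality and a union bound, with probability tending to one no point of the net has both $\|G_\theta\|\ge\epsilon_n/2$ and $l_n(\theta)\ge l_n(\theta^0)-1$. The lemma follows because $\theta\mapsto G_\theta$ is Lipschitz into $L^2(q)$, and $l_n$ is Lipschitz with constant $C\sum_i(1+|\xi_i|)|\tilde X_i|=O_P(n)$. □

The next lemma says that a network controls the moments of its mixing measure. The use of interpolation for this purpose comes from the theory of mixtures [15]. Bioli, Gonnella, Marcati and Pichi [2] use Newton's formula in a similar way for clusters of tanh units.

**Lemma 2.3.** *Assume H-3. Fix $N$ and a closed ball $B\supset U$. There is a constant $C$ such that, for all $G=\beta+\sum_{j\le N}c_j\phi_{v_j}$ with $v_j\in U$ and real $\beta,c_j$, and for all smooth $f$, the measure $\nu=\sum_jc_j\delta_{v_j}$ satisfies*
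$$|\beta|\le C\|G\|,\qquad|\nu(f)|\le C\|f\|_{C^{N-1}(B)}\|G\|.$$

*Proof.* Let $\Sigma_i$ be the standard $i$-simplex. The Kergin polynomial [7, 9]
$$\mathcal Kf(u)=\sum_{i=0}^{N-1}\int_{\Sigma_i}D^if(s_0v_1+\dots+s_iv_{i+1})(u-v_1,\dots,u-v_i)\,ds$$
has degree less than $N$ and agrees with $f$ at $v_1,\dots,v_N$. Its coefficients are continuous in the nodes and bounded by $C\|f\|_{C^{N-1}(B)}$. Hence
$$|\nu(f)|=|\nu(\mathcal Kf)|\le C\|f\|_{C^{N-1}(B)}|\nu|_*,\qquad|\nu|_*:=\max_{|\alpha|<N}|\nu(u^\alpha)|.$$
It remains to prove $|\beta|+|\nu|_*\le C\|G\|$.

Otherwise there is a sequence with $|\beta|+|\nu|_*=1$ and $\|G\|\to0$. Along a subsequence, the nodes and the moments of order less than $N$ converge, and $\beta\to\beta^*$. Then $\nu(f)=\nu(\mathcal Kf)$ converges to a limit $T(f)$ for every smooth $f$. The distribution $T$ is supported by the limiting nodes, so it is a finite combination of derivatives of Dirac masses at points of $U$. Moreover $(\beta^*,T)\ne0$.

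For $g\in C_c^\infty(\mathbb R^d)$, set $f_g(u)=\int g\phi_u\,dx$. Replacing a coordinate of $x$ by $u^T\tilde x$ as integration variable shows that $f_g$ is smooth on $\{w\ne0\}$, hence near $U$. Now
$$\Big|\beta\int g\,dx+\nu(f_g)\Big|=\Big|\int gG\,dx\Big|\le\Big(\int g^2/q\,dx\Big)^{1/2}\|G\|\to0.$$
Thus $\beta^*\int g+T(f_g)=0$ for all $g$, which contradicts H-3. □

We apply the lemma to $G_\theta$, with $N=k+k^0$ and $\nu=\sum_ja_j\delta_{u_j}-\sum_ia_i^0\delta_{u_i^0}$. Fix $i\le k^0$, let $e_j$ be a unit vector in the direction of $u_i^0-u_j$, and take
$$f(u)=\prod_{j\le k}e_j^T(u-u_j)\prod_{i'\ne i}|u-u_{i'}^0|^2.$$
This function vanishes at every node except possibly $u_i^0$. We obtain
$$\prod_{j=1}^k|u_j-u_i^0|\le C\|G_\theta\|,\qquad 1\le i\le k^0.\tag{2}$$
Below, $\delta_0$ is the smallest distance between two true units, with $\delta_0=1$ if $k^0=1$.

*Part (i).* Put $\delta=\delta_0/(2N)$. By Lemma 2.2 and (2), we need only consider parameters for which every true unit is within $\delta$ of a fitted unit. Join two of the $N$ nodes when their distance is at most $\delta$. Each connected component contains at most one true unit, and if it contains one, it also contains a fitted unit. Hence no component has more than $m+2$ nodes.

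Consider a component $v_1,\dots,v_s$ with coefficients $c_j$, and put $t_j=v_j^T\tilde x$. Newton's formula gives
$$\sum_{j\le s}c_j\phi(t_j)=\sum_{i=0}^{s-1}Q_i(x)\,\phi[t_1,\dots,t_{i+1}],\qquad Q_i(x)=\sum_{j\le s}c_j\prod_{l\le i}(v_j-v_l)^T\tilde x.$$
Each coefficient of the polynomial $Q_i$ has the form $\nu(f)$, where $f$ is a polynomial with bounded coefficients times a cutoff isolating the component. Distinct components are $\delta$-separated, so the cutoff can be chosen with uniformly bounded derivatives. By Lemma 2.3, the coefficients of $Q_i$, and also $\beta-\beta^0$, are $O(\|G_\theta\|)$.

The divided difference $\phi[t_1,\dots,t_{i+1}]$ equals $\int_{\Sigma_i}\phi^{(i)}(s_0t_1+\dots+s_it_{i+1})\,ds$. Since $i\le m+1<r$, the function $\phi^{(i)}$ is bounded and Hölder of exponent $\gamma=\min(1,r-m-1)$. Therefore the functions $G_\theta/\|G_\theta\|$ lie in finitely many families $\{g_\tau\}$, each indexed by a bounded subset of a Euclidean space, with
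$$|g_\tau(x)|\le C|\tilde x|^r,\qquad|g_\tau(x)-g_{\tau'}(x)|\le C|\tilde x|^r|\tau-\tau'|^\gamma.$$
By H-2, these families have polynomial bracketing numbers in $L^2(q)$. Thus $\{\xi g_\tau\}$ is Donsker and $\{g_\tau^2\}$ is Glivenko–Cantelli [13, Theorems 19.4 and 19.5]. By (1), $\Lambda_n(k)$ is at most the supremum of $\langle\xi,g\rangle^2/(2|g|_n^2)$ over the normalized functions $g$. This supremum is $O_P(1)$.

*Reduction of (ii) and (iii) to a count.* We replace $\phi$ by its Taylor polynomials on small cubes, as in Yomdin's entropy estimates [16]. Put $h=n^{-1/(2r)}$, so that $\epsilon_n=o(h)$. Divide $\mathbb R^{d+1}$ into cubes of side $h$, and call a product of $k$ cubes a *cell*. Let $K_n$ be the number of cells containing $(u_1,\dots,u_k)$ for some $\theta$ with $\|G_\theta\|\le\epsilon_n$. It is deterministic and at most polynomial in $n$. We claim that
$$\Lambda_n(k)\le\log K_n+O_P\big(\sqrt{\log n}\big).\tag{3}$$

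In a cell with centre $(z_1,\dots,z_k)$, expand each unit to order $\ell$. This gives $G_\theta=V_\theta+R_\theta$, where $V_\theta$ lies in the space of bounded dimension spanned by $1$, $F_{\theta^0}$ and the functions $\tilde x^\alpha\phi^{(|\alpha|)}(z_j^T\tilde x)$ with $|\alpha|\le\ell$.

The Taylor remainder of $\phi$ at increment $s$ is $O(|s|^r)$, and its derivative is $O(|s|^{r-1})$. Hence $R_\theta(x)$, as a function of the bounded variables $(a_j,(u_j-z_j)/h)_{j\le k}$, has supremum and Lipschitz constant at most $Ch^r|\tilde x|^r$. Condition on inputs satisfying $\sum_i|\tilde X_i|^{2r}\le Cn$, an event of probability tending to one. Since $nh^{2r}=1$, the map $R_\theta$ is then bounded and Lipschitz for $|\cdot|_n$, with constants independent of $n$ and of the cell.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the space containing the $V_\theta$. By (1),
$$l_n(\theta)-l_n(\theta^0)\le\tfrac12|\Pi\xi|_n^2+\langle\xi,(I-\Pi)R_\theta\rangle.$$
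The first term exceeds $t$ with probability at most $C(1+t)^Ce^{-t}$. By Dudley's bound and Gaussian concentration [1], the supremum of the second term over the cell exceeds $C+t$ with probability at most $e^{-ct^2}$. A union bound over the $K_n$ cells and Lemma 2.2 prove (3).

*Part (ii).* Suppose $\|G_\theta\|\le\epsilon_n$. Attach each $u_j$ to a nearest true unit, and let $J_i$ be the set of indices attached to $u_i^0$. For $j\notin J_i$ we have $|u_j-u_i^0|\ge\delta_0/2$. So (2) gives, for large $n$,
$$\prod_{j\in J_i}|u_j-u_i^0|\le C\epsilon_n\le h.$$
For $j\in J_i$, let $h_j$ be the smallest of $h,2h,4h,\dots$ that is at least $|u_j-u_i^0|$. Either one of these $h_j$ equals $h$, or each is at most $2|u_j-u_i^0|$. In both cases $\prod_{j\in J_i}h_j\le Ch$. Hence $\prod_{j\le k}h_j\le Ch^{k^0}$.

There are $O(\log^kn)$ choices of the $J_i$ and the $h_j$. Each choice accounts for at most
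$$C\prod_{j\le k}(h_j/h)^{d+1}\le Ch^{-m(d+1)}$$
cells. Now (3) gives (ii).

*Part (iii).* By H-1 and compactness, $\|G_\theta\|\to0$ forces $\sum_ja_j\delta_{u_j}$ to converge weakly to $\sum_ia_i^0\delta_{u_i^0}$. Fix a small $\delta>0$. If $n$ is large and $\|G_\theta\|\le\epsilon_n$, we can therefore relabel the units so that
$$|u_i-u_i^0|\le\delta,\qquad|a_i|\ge|a_i^0|/(2k)\qquad(i\le k^0).$$
Put $F_\theta^*=\beta+\sum_{i\le k^0}a_i\phi_{u_i}$. The map $u\mapsto\phi_u$ is $C^1$ into $L^2(q)$. So, for two such parameters,
$$F_\theta^*-F_{\theta'}^*=\beta-\beta'+\sum_{i\le k^0}\Big[(a_i-a_i')\phi_{u_i^0}+a_i(u_i-u_i')^T\nabla_u\phi_{u_i^0}\Big]+R,$$
where $\|R\|\le o(1)\sum_i(|a_i-a_i'|+|u_i-u_i'|)$ as $\delta\to0$. Invertibility of the Fisher information then gives
$$\sum_{i\le k^0}|u_i-u_i'|\le C\|F_\theta^*-F_{\theta'}^*\|.$$
If the $m(d+2)$ coordinates of the other units lie in the same cube of side $h$ for $\theta$ and $\theta'$, the right side is $O(h+\epsilon_n)=O(h)$. Thus $K_n\le Ch^{-m(d+2)}$, and (3) gives (iii). ■

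## 3. Optimality of the smoothness condition and of the penalty

Let $\mathcal B^r$ be the closure of $C_c^\infty(-1,1)$ in $\mathcal C^r$. For integer $r$, its elements have $r$ continuous derivatives. We consider the transfer functions
$$\phi=\tanh+\psi,\qquad\psi\in\mathcal B^r.$$
They are strictly increasing sigmoids when $\psi$ is small. They all satisfy H-3, as we check at the end of this section.

**Theorem 3.1.** *Let $k=k^0+m$ with $m\ge1$.*

*(i) For every $\theta^0$, there are an arbitrarily small $\psi\in\mathcal B^{m+1}$ and an input density with all moments finite such that $\Lambda_n(k)\to\infty$ in probability.*

*(ii) For each $r>1$ there is a dense $G_\delta$ set $\mathcal G\subset\mathcal B^r$ with the following property. For all $\psi\in\mathcal G$, all $d$, $q$, $\theta^0$ and all $m>r-1$, there is $\kappa>0$ such that*
$$\limsup_{n\to\infty}P\big(\Lambda_n(k)\ge\kappa\log n\big)=1.\tag{4}$$

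*(iii) Let $\psi\in\mathcal G$, and suppose that $X$ has all moments. Let $p>r$ be an integer, $L=\binom{p+d}{d+1}$ and $m\ge L+2$. Then (4) holds for every*
$$\kappa<\frac{d+1}{2r}\Big(1-\frac rp\Big)(m-L-1).$$

**Proof.** We use the following consequence of the Sudakov–Fernique inequality and Gaussian concentration [1]. If $W_1,\dots,W_N$ are jointly Gaussian and centred, with $EW_i^2\le B^2$ and $E(W_i-W_j)^2\ge2b^2$ for $i\ne j$, then, as $N\to\infty$,
$$\max_iW_i\ge(1-o(1))\,b\sqrt{2\log N}-O_P(B).\tag{5}$$
Throughout, $z=u_1^0$ and $t=z^T\tilde x$.

*Part (i).* Here $r=m+1$. For small $H>0$, consider the divided difference of order $r$
$$D_H\phi(t)=\phi[t,t,t+H,\dots,t+mH]=c'\phi'(t)+\sum_{j=0}^mc_j\phi(t+jH).$$
It satisfies $|D_H\phi|\le\|\phi^{(r)}\|_\infty/r!$, and $c_m=H^{-r}/(m\cdot m!)$.

With $y=n^{-1/2}$, replace the first true unit by
$$(a_1^0+yc_0)\,\phi(t+yc'/a_1^0)+\sum_{j=1}^myc_j\,\phi(t+jH).$$
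For large $n$ this network belongs to $\Theta_k$, and $G_\theta=yD_H\phi(t)+O(y^2)$ uniformly in $x$. Jointly for finitely many $H$, the quantities (1) therefore converge in law to $W_H-\frac12\|D_H\phi\|^2$. Here $W$ is the centred Gaussian process whose covariance is the scalar product of the $D_H\phi$ in $L^2(q)$.

Put $J_l=\lceil\exp(16^l)\rceil$. By (5), it suffices to find, for every $l\ge1$, a set of $J_l$ small values of $H$ for which the functions $D_H\phi$ are at mutual distances at least $c\,8^{-l/2}$.

Choose points $t_{l,\omega}$, for $l\ge1$ and $\omega\in\{0,1\}^{J_l}$, and small numbers $H_l$, such that the intervals $[t_{l,\omega}-H_l,t_{l,\omega}+H_l]$ are pairwise disjoint and lie in $(-\frac12,\frac12)$. Put $H_{l,j}=(4m)^{-j}H_l$ for $1\le j\le J_l$. Take $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $\zeta(0)=1$, and set
$$\psi(t)=\varepsilon\sum_{l,\omega,j}2^{-l}\omega_jH_{l,j}^r\,\zeta\Big(\frac{t-t_{l,\omega}}{H_{l,j}}-m\Big).$$
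The supports are disjoint, so the terms with a given $l$ form a smooth function of norm $O(\varepsilon2^{-l})$ in $\mathcal C^r$. Hence $\psi\in\mathcal B^r$, with norm $O(\varepsilon)$.

At $t=t_{l,\omega}$, only the last node of $D_{H_{l,j}}$ can meet the support of $\psi$. Therefore
$$D_{H_{l,j}}\psi(t_{l,\omega})=\frac{\varepsilon2^{-l}\omega_j}{m\cdot m!}.$$
On the other hand, $D_H\tanh=\tanh^{(r)}/r!+O(H)$ uniformly. Take $H_l$ small enough. By continuity, there are then disjoint intervals $I_{l,\omega}$ around the points $t_{l,\omega}$ on which
$$|D_{H_{l,j}}\phi-D_{H_{l,j'}}\phi|\ge c\,2^{-l}\qquad\text{whenever }\omega_j\ne\omega_{j'}.$$
Let $q$ be the average of the standard Gaussian density and a compactly supported density under which $z^T\tilde X\in I_{l,\omega}$ has probability $2^{-l-J_l}$. For $j\ne j'$, half of the $\omega$ satisfy $\omega_j\ne\omega_{j'}$. The squared distance is therefore at least $c\,8^{-l}$, as required.

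*The set $\mathcal G$.* Fix a nonzero $\chi\in C_c^\infty(-1,1)$. For $\lambda\ge3$, put
$$\rho(t)=\chi(t)\sin(\lambda t^2),\qquad\varepsilon=\lambda^{-r}/\log\lambda.$$
Since $\|\rho\|_{\mathcal C^r}=O(\lambda^r)$, we have $\varepsilon\rho\to0$ in $\mathcal C^r$ as $\lambda\to\infty$.

Let $\mathcal O_j$ be the set of $\psi\in\mathcal B^r$ for which there exist $\lambda\ge j+2$ and $S\in C_c^\infty(-1,1)$ with
$$\max_{i\le j}\|S^{(i)}\|_\infty\le\log\lambda,\qquad\|\psi-S-\varepsilon\rho\|_\infty<\lambda^{-2r}.$$
This set is open. It is dense because, for each $S$, it contains $S+\varepsilon\rho$ for all large $\lambda$. By Baire's theorem, $\mathcal G=\bigcap_{j\ge1}\mathcal O_j$ is dense.

Fix $\psi\in\mathcal G$ and an integer $p>r$. Absorbing $\tanh$ into $S$, we have, along a sequence $\lambda\to\infty$,
$$\phi=S+\varepsilon\rho+O(\lambda^{-2r}),\qquad\|S^{(p)}\|_\infty=O(\log\lambda).$$
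All limits below are taken along this sequence. For a constant $\tau>0$ to be chosen, set
$$H=\frac{\lambda^{-r/p}}{\log^2\lambda},\qquad\Delta=\frac{\log\lambda}{\lambda},\qquad n=\lceil\tau\varepsilon^{-2}\log\lambda\rceil.$$
Then $H^p\log\lambda=o(\varepsilon)$, $H/\Delta=\lambda^{1-r/p+o(1)}$ and $\log n\sim2r\log\lambda$.

**Lemma 3.2.** *Let $\varsigma=\frac12\|\chi_z\|^2>0$. If $\Gamma$ is a deterministic $\Delta$-separated set within distance $O(H)$ of $z$, then*
$$\max_{u,u'\in\Gamma}\Big|\frac1n\sum_{i=1}^n\rho_u(X_i)\rho_{u'}(X_i)-\varsigma\mathbf 1_{u=u'}\Big|\xrightarrow{P}0.$$

*Proof.* There are polynomially many pairs, so Hoeffding's inequality lets us replace the averages by their expectations. With $s=u^T\tilde x$ and $s'=u'^T\tilde x$, the expectation is
$$\frac12\int\chi(s)\chi(s')\big[\cos\lambda(s^2-s'^2)-\cos\lambda(s^2+s'^2)\big]q\,dx.$$
The factor $\chi(s)\chi(s')q$ converges in $L^1$ to $\chi_z^2q$, uniformly over the pairs.

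Both phases are polynomials in $x$ of degree at most two. The nonconstant part of the second has norm at least $c\lambda$. The first equals $\lambda(s-s')(s+s')$, and $s+s'$ tends to a nonconstant affine function. Its nonconstant part therefore has norm at least $c\lambda|u-u'|$, which is at least $c\log\lambda$ if $u\ne u'$.

It remains to note that $\int ge^{iP}dx\to0$ whenever $g\in L^1$ and $P$ runs through polynomials of degree at most two with $T=\|P-P(0)\|\to\infty$. Indeed, along a subsequence $(P-P(0))/T$ converges to a nonconstant polynomial, whose critical set is closed and null. Approximate $g$ by a smooth function with compact support outside that set, and integrate by parts. □

We shall construct families of at most $\lambda^C$ networks for which $G_\theta=\varepsilon g+e$, where $g$ is uniformly bounded and $\max|e|_n=o_P(\sqrt{\log\lambda})$. The usual bound for a Gaussian maximum gives $\max|\langle\xi,e\rangle|=o_P(\log\lambda)$. Hence, uniformly over such a family,
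$$l_n(\theta)-l_n(\theta^0)=\varepsilon\langle\xi,g\rangle-\tfrac12\varepsilon^2|g|_n^2+o_P(\log\lambda).\tag{6}$$

*Part (ii).* Take $p=m+1$, a number $s_0\in(0,1)$, and $s_j=j$ for $1\le j\le m$. Let $c_0,\dots,c_m$ be the Lagrange weights such that $\sum_jc_jP(s_j)=P(0)$ for all polynomials of degree at most $m$. They tend to $(1,0,\dots,0)$ as $s_0\to0$. We can therefore fix $s_0$ so that $|a_1^0c_j|\le A$ for all $j$.

Fix $\delta>0$ so that the intervals $[s_j,(1+\delta)s_j]$ are disjoint. Let $y$ run over a grid of step $\Delta/s_0$ in $[H,(1+\delta)H]$. This grid has $\lambda^{1-r/p+o(1)}$ points, and the numbers $0$ and $ys_j$ form a $\Delta$-separated set.

Replace the first true unit by $a_1^0\sum_jc_j\phi(t+ys_j)$. By Taylor's formula, the contribution of $S$ to $G_\theta$ is $O(H^p\log\lambda)=o(\varepsilon)$. Thus (6) applies with
$$g_y=a_1^0\Big(\sum_jc_j\rho(t+ys_j)-\rho(t)\Big).$$
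By Lemma 3.2, with probability tending to one, $|g_y|_n^2\le Cn$ and $|g_y-g_{y'}|_n^2\ge cn$ for all $y\ne y'$. Applying (5) conditionally on the inputs gives
$$\Lambda_n(k)\ge\big(c\sqrt\tau-C\tau-o_P(1)\big)\log\lambda,$$
with $c$ and $C$ independent of $\tau$. A small $\tau$ proves (4).

*Part (iii).* The idea is to let $L$ units cancel the smooth part of all the others. The polynomials of degree less than $p$ on $\mathbb R^{d+1}$ form a space of dimension $L$. Fix unisolvent nodes $\gamma_1,\dots,\gamma_L$ for this space, with Lagrange basis $P_1,\dots,P_L$.

Let $m'$ be the largest even integer at most $m-L$, and put $\mu=(d+1)(1-r/p)$. Choose disjoint subsets $\Gamma_1,\dots,\Gamma_{m'}$ of $z+\Delta\mathbb Z^{d+1}$, each with $\lambda^{\mu+o(1)}$ points, all within distance $H/\log\lambda$ of $z$. For $v_j\in\Gamma_j$, add to the true network the function
$$G_\theta=A\sum_{j=1}^{m'}(-1)^j\phi_{v_j}-A\sum_{l=1}^Lc_l\,\phi_{z+H\gamma_l},\qquad c_l=\sum_{j=1}^{m'}(-1)^jP_l\Big(\frac{v_j-z}H\Big).$$
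Since $m'$ is even, $c_l=O(1/\log\lambda)$. For large $\lambda$ the network thus belongs to $\Theta_k$, any spare unit receiving weight zero.

The mixing measure of $G_\theta$ annihilates all polynomials of degree less than $p$. So $S$ contributes $O(H^p|\tilde x|^p\log\lambda)=o(\varepsilon)|\tilde x|^p$. The oscillating part of the last $L$ units is $o(\varepsilon)$. Since $E|X|^{2p}<\infty$, (6) applies with $g=A\sum_j(-1)^j\rho_{v_j}$.

Choose $\tau$ so that $A^2\varsigma\tau=2\mu$. Lemma 3.2 gives, uniformly in the $v_j$,
$$\tfrac12\varepsilon^2|g|_n^2=\big(m'\mu+o_P(1)\big)\log\lambda.$$
The $v_j$ can be optimized separately in $\langle\xi,g\rangle$. Lemma 3.2 and (5), applied to each $\Gamma_j$, give
$$\max\varepsilon\langle\xi,g\rangle\ge\big(2m'\mu-o_P(1)\big)\log\lambda.$$
Hence $\Lambda_n(k)\ge(m'\mu-o_P(1))\log\lambda$. Since $\log n\sim2r\log\lambda$ and $m'\ge m-L-1$, this proves (iii). ■

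**Corollary 3.3.** *Let $r>1$.*

*(a) We have $\hat k\xrightarrow{P}k^0$ for all transfer functions, inputs and penalties satisfying H-2, H-3 and H-4 if and only if $r>M-k^0+1$.*

*(b) Let $p_n(k)=ck\log n$. If $c>\frac{d+1}{2r}$, then $\hat k$ is consistent under H-2 and H-3, for every $M$. If $c<\frac{d+1}{2r}$, $\psi\in\mathcal G$ and $X$ has all moments, then $\liminf_nP(\hat k=k^0)=0$ for every sufficiently large $M$.*

*(c) The BIC is consistent under H-1 and H-2.*

**Proof.** For $k<k^0$, H-1, compactness and the uniform law of large numbers give $\Lambda_n(k)/n\to-\frac12\min_{\Theta_k}\|G_\theta\|^2<0$. As $\Lambda_n(k^0)\ge0$, underestimation has vanishing probability.

For $k>k^0$, the event $\hat k=k$ implies $\Lambda_n(k)\ge p_n(k)-p_n(k^0)$. The consistency statements now follow from Theorem 2.1, the BIC penalty being $\frac{d+2}2\log n$ per unit.

For the converse statements, note that $\Lambda_n(k^0)=O_P(1)$ by Theorem 2.1(i). If $r\le M-k^0+1$, take the model of Theorem 3.1(i) with $m=M-k^0$, and take $p_n(k)=c_nk$. When $c_n\to\infty$ slowly enough, $P(\hat k=k^0)\to0$. If $c<\frac{d+1}{2r}$, choose first $p$ and then $m$ so large that Theorem 3.1(iii) allows some $\kappa>cm$. Along a subsequence, $k^0+m$ is then preferred to $k^0$ with probability tending to one. ■

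It remains to check H-3 for $\phi=\tanh+\psi$. We use the classical argument on poles; for $\tanh$ itself, see [2, Proposition 2.3]. A linear relation has the form
$$\beta+\sum_{j,i}Q_{j,i}(x)\,\phi^{(i)}(u_j^T\tilde x)=0,$$
with polynomials $Q_{j,i}$. The set where $|u_j^T\tilde x|>1$ for all $j$ is open and nonempty. The relation holds there with $\tanh$ in place of $\phi$, and so it holds between meromorphic functions on $\mathbb C^d$.

Suppose that some $Q_{j,i}$ is nonzero. Among the units that appear, take $j$ with $|w_j|$ maximal, and then take $i$ maximal. For an odd prime $s$, the hyperplane $u_j^T\tilde x=\sqrt{-1}\,\pi s/2$ is polar for another such unit only if $u_{j'}=(s'/s)u_j$ with $s'$ odd. We then have $|s'|<s$, because $|w_j|$ is maximal and $u_{j'}\ne\pm u_j$. For each $j'$, this can happen for at most one prime. For every other prime, the pole of order $i+1$ must be cancelled by $Q_{j,i}$. Thus $Q_{j,i}$ vanishes on infinitely many parallel hyperplanes, a contradiction. So all the $Q_{j,i}$ vanish, and $\beta=0$.

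For three derivatives and six moments, the setting of [10], the conclusions are as follows. Under H-3, an arbitrary penalty satisfying H-4 is guaranteed to work exactly when $M\le k^0+1$. With Gaussian inputs and a generic sigmoid, even a small multiple of $k\log n$ fails once $M\ge k^0+3$. The critical penalty over all $M$ is $\frac{d+1}6\log n$ per unit, which is less than a third of the BIC penalty. We have not determined the best coefficient of $\log n$ for a fixed $m>r-1$, nor the behaviour of $\hat k$ at the critical value of $c$.
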